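\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[All Nash equilibrium costs of risk-sensitive ergodic games]{The set of all Nash equilibrium costs of risk-sensitive continuous-time stochastic games with ergodic costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all Nash equilibrium costs, in strategies that depend on the whole path of states, of an $N$-player continuous-time stochastic game on a countable state space with risk-sensitive ergodic costs. Actions are unobserved, and the transition and cost rates may be unbounded. We assume continuity, non-explosion, irreducibility and a Lyapunov condition that dominates the costs. The equilibrium costs are exactly the solutions of an explicit family of linear inequalities, whose constants are principal eigenvalues of HJB operators and of Isaacs operators with R\'enyi type rates. In particular they form a compact convex set, and with two players every equilibrium is weakly dominated by a Pareto optimal one. For finite state spaces and under an enforceability condition, we deduce a folk theorem for small risk aversion. In a prisoner's dilemma with Poisson signals, the folk theorem holds if and only if the risk parameter is at most a relative entropy rate.

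\medskip\noindent
{\bf Keywords:} Nonzero-sum game, risk-sensitive ergodic cost, history dependent strategies, folk theorem, principal eigenvalue, R\'enyi divergence, approachability.
\end{abstract}

\maketitle

\section{INTRODUCTION}

This paper concerns games in which several players control a continuous-time Markov chain, and each wants to minimize the growth rate of the expected exponential of his accumulated cost. The one-player theory is surveyed in \cite{BB}; for countable chains see \cite{BP}. Stationary Nash equilibria have been obtained for discrete-time chains in \cite{BG,WC,BPPS}, for continuous-time chains in \cite{GKP}, and for diffusions in \cite{GKPP}. Our starting point is the work of Ghosh, Golui, Pal and Pradhan \cite{GGPP}. They allow unbounded rates and history dependent strategies. Under a Lyapunov condition they prove that a stationary equilibrium exists, and they characterize the \emph{stationary} equilibria through coupled Hamilton--Jacobi--Bellman (HJB) equations. This leaves open what the other equilibria of their game can achieve.

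For risk-neutral players such questions are answered by folk theorems. We refer to \cite{D} for stochastic games with observed actions, to \cite{FLM,FL,L} for repeated games with unobserved actions, and to \cite{FY,HSTV} for stochastic games with public signals. Discounted repeated games with recursive utility are treated in \cite{KS}. These results do not cover the exponential growth rate. In the model of \cite{GGPP} only the states are observed, so deviations must be detected statistically. A false alarm of exponentially small probability can change the risk-sensitive cost, and different players' costs can be governed by different rare paths. To our knowledge the set of equilibrium costs has not been determined before for this criterion, even on a finite state space.

We determine this set under Assumption \ref{A}, which is implied by the hypotheses of \cite{GGPP}. We need no identifiability condition, no full dimensionality and no public randomization. The results are as follows.
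\begin{enumerate}[(a)]
\item A vector $\rho\in\R^N$ is the cost of a Nash equilibrium if and only if
\[
\lambda\cdot\rho\ge\Lambda(\lambda)\qquad\text{and}\qquad p\rho_k-(p-1)\lambda\cdot\rho\le\Gamma_k(p,\lambda)
\]
for all players $k$, probability vectors $\lambda$ and exponents $p\ge1$. Here $\Lambda$ and $\Gamma_k$ are principal eigenvalues of explicit operators on the original state space. The same set arises from uniform subgame perfect equilibria, and from approximate equilibria of long finite games (Theorem \ref{main}).
\item The set is compact, convex and closed under coordinatewise maxima. Every equilibrium is weakly dominated by one that minimizes a weighted sum of the costs over all profiles. With two players, the latter can be taken Pareto optimal (Theorem \ref{eff}).
\item Suppose that the state space is finite and actions are enforceable. Then every strictly individually rational interior point of the risk-neutral feasible set is an equilibrium cost, after normalization, for small risk aversion (Theorem \ref{folk}). An example shows that the folk theorem can fail beyond a sharp threshold.
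\end{enumerate}
The inequalities with $p=1$ express individual rationality. Those with $p>1$ come from H\"older's inequality, in the form used by Atar, Chowdhary and Dupuis \cite{ACD} to bound risk-sensitive functionals by R\'enyi divergences. The main work is to prove that there is no other obstruction. For this we use Blackwell's approachability argument \cite{B}, and we follow Fudenberg and Levine \cite{FL} in treating one half-space at a time. The equilibria that we construct are sustained by rare events. They are equilibria for the growth rate, and we make no claim about finer criteria such as overtaking.

Section 2 describes the game and the eigenvalues. Section 3 proves the characterization, Section 4 derives its consequences, and Section 5 solves an example.

\section{The game model}

There are $N\ge2$ players, and the game has the following data.
\begin{itemize}
\item The state space $S$ is finite or countable, with at least two elements.
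\item In state $i$, player $k$ has a nonempty compact metric action space $U_k(i)$. We put $U(i)=\prod_kU_k(i)$.
\item For $u\in U(i)$, the transition rates satisfy $\pi_{ij}(u)\ge0$ for $j\ne i$ and $\sum_j\pi_{ij}(u)=0$.
\item The cost rate of player $k$ is $c_k(i,u)\ge0$.
\end{itemize}
Let $V_k(i)$ be the space of probability measures on $U_k(i)$, and let $V(i)=\prod_kV_k(i)$. We extend $\pi_{ij}$ and $c_k$ to $V(i)$ by integrating against the product measure. We write $(w,v_{-k})$ for $v$ with its $k$th entry replaced by $w$, and set
\[
\bar\pi_i=\sup_{u}(-\pi_{ii}(u)),\qquad \hat c(i)=\max_k\sup_uc_k(i,u),\qquad a_k(i,v)=c_k(i,v)+\pi_{ii}(v).
\]

The state process is $Y(t)$, with jump times $\tau_1<\tau_2<\cdots$. As in \cite{GGPP}, an \emph{admissible strategy} of player $k$ is a predictable process $v_k(t)\in V_k(Y(t-))$, that is, a Borel function of $t$ and of the path before $t$. These strategies form the set $\cA_k$. A \emph{profile} consists of one admissible strategy for each player. It is \emph{stationary} if $v(t)$ depends only on $Y(t-)$. Under the law $P_i^v$, the process starts at $i$ and jumps to $j$ with intensity $\pi_{Y(t-)j}(v(t))$. Define
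\[
C_k(T)=\int_0^Tc_k(Y(t-),v(t))\,dt,\quad J_k^T(i,v)=E_i^v\big[e^{C_k(T)}\big],\quad
\rho_k(i,v)=\limsup_{T\to\infty}\frac1T\ln J^T_k(i,v).
\]
Inside an expectation, $C_k$ is computed from the profile that defines the expectation. We also put $\hat C(T)=\int_0^T\hat c(Y(t))dt$.

\begin{assumption}\label{A}
\begin{enumerate}[(i)]
\item The functions $\pi_{ij}$ and $c_k(i,\cdot)$ are continuous on $U(i)$.
\item The process is non-explosive under every profile and irreducible under every stationary profile.
\item There are $W:S\to[1,\infty)$, a nonempty finite set $\cK$ and constants $b,\delta>0$ such that
\[
\sum_j\pi_{ij}(u)W(j)+\hat c(i)W(i)\le b\,I_{\cK}(i)-\delta W(i)\qquad(i\in S,\ u\in U(i)).
\]
\end{enumerate}
\end{assumption}

This assumption is in force throughout, and we fix $i_0\in\cK$. It follows from Assumptions 2.1, 2.2 and 2.3(i) of \cite{GGPP}, in both the bounded and the unbounded cost case; in the latter one enlarges $\cK$. On a finite state space, (iii) and non-explosion are automatic.

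A \emph{history} $h$ is a path on a bounded interval $[0,s]$, $s\ge0$, with finitely many jumps. We denote its last state by $i_h$, and the continuation of a profile $v$ after $h$ by $v^h$.

\begin{definition}
A profile $v$ is a Nash equilibrium if $\rho_k(i,v)\le\rho_k(i,w,v_{-k})$ for all $i$, $k$ and $w\in\cA_k$. It is a uniform perfect equilibrium with cost $\rho\in\R^N$ if, for every history $h$ and every $k$,
\[
\lim_{T\to\infty}\frac1T\ln J_k^T(i_h,v^h)=\lim_{T\to\infty}\frac1T\ln\inf_{w\in\cA_k}J_k^T(i_h,w,v^h_{-k})=\rho_k .
\]
\end{definition}

We now introduce the eigenvalues. Let $\Sigma$ be the set of probability vectors in $\R^N$. For $x,y\ge0$, the expression $x^py^{1-p}$ means $x$ when $p=1$. When $p>1$, it means $0$ if $x=0$ and $\infty$ if $x>0=y$. Then
\begin{equation}\label{young}
x^py^{1-p}=\sup_{s>0}\big[pxs-(p-1)ys^{p/(p-1)}\big]\qquad(p>1),
\end{equation}
so this function is lower semicontinuous. We put $0\cdot\infty=0$. For $\lambda\in\Sigma$, $p\in[1,\infty)$, a player $k$ and $\psi\ge0$, define
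\begin{align*}
\mathcal H_\lambda\psi(i)&=\min_{v\in V(i)}\Big[\sum_{j\ne i}\pi_{ij}(v)\psi(j)+\lambda\cdot a(i,v)\,\psi(i)\Big],\\
\mathcal L^{v,w}\psi(i)&=\sum_{j\ne i}\pi_{ij}(w,v_{-k})^p\,\pi_{ij}(v)^{1-p}\psi(j)+\big(p\,a_k(i,w,v_{-k})-(p-1)\lambda\cdot a(i,v)\big)\psi(i),\\
\mathcal G_{k,p,\lambda}\psi(i)&=\sup_{v\in V(i)}\ \min_{w\in V_k(i)}\mathcal L^{v,w}\psi(i).
\end{align*}
The minima are attained by lower semicontinuity. The \emph{principal eigenvalue} of such an operator $F$ is
\[
e(F)=\inf\{g\in\R: F\psi\le g\psi\ \text{for some }\psi:S\to(0,\infty)\},\qquad\inf\emptyset=\infty .
\]
Put $\Lambda(\lambda)=e(\mathcal H_\lambda)$ and $\Gamma_k(p,\lambda)=e(\mathcal G_{k,p,\lambda})$. Let
\[
\cF=\{\rho\in\R^N:\lambda\cdot\rho\ge\Lambda(\lambda)\text{ for all }\lambda\in\Sigma\},
\]
and let $\cE$ be the set of $\rho\in\cF$ such that
\begin{equation}\label{inc}
p\rho_k-(p-1)\lambda\cdot\rho\le\Gamma_k(p,\lambda)\qquad\text{for all }k,\ p\ge1,\ \lambda\in\Sigma .
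\end{equation}

Our aim is to show that $\cE$ is the set of equilibrium costs. The plan for $\rho\in\cE$ is as follows. We first build a profile that holds every cost down to about $\rho$. We then build a \emph{test} for each player $k$, which is a profile together with a shrinking sequence of events. These events contribute at most about $e^{\rho_lT}$ to $J_l^T$ for every $l$. They also contribute at least about $e^{\rho_kT}$ to $J_k^T$, whatever player $k$ does. The equilibrium chooses a test at random, and switches to the first profile when the path leaves the events of the test.

\section{Principal Eigenvalues and Characterization of Nash Equilibria}

We begin with a form of Dynkin's formula. Consider the paths on $[0,T]$ that start at $i$ and have finitely many jumps. Let $\mu_T$ be counting measure on the sequence of visited states times Lebesgue measure on the jump times. Let $m_j(t)\in[0,\infty)$ and $d(t)\in\R$ be predictable, with $|d(t)|$ bounded by a function of $Y(t-)$. Put
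\[
Q_T=e^{\int_0^Td(t)dt}\prod_{\tau_n\le T}m_{Y(\tau_n)}(\tau_n),\qquad
\mathcal M_t\psi=\sum_{j\ne Y(t-)}m_j(t)\psi(j)+d(t)\psi(Y(t-)).
\]
When $m_j$ and $d$ are the off-diagonal and diagonal rates under $v$, the weight $Q_T$ is the density of $P_i^v$ with respect to $\mu_T$.

\begin{lemma}\label{dynkin}
Let $\psi,f:S\to[0,\infty)$.
\begin{enumerate}[(a)]
\item If $\mathcal M_t\psi\le f(Y(t-))$, then $\int Q_T\psi(Y(T))d\mu_T\le\psi(i)+\int_0^T\!\int Q_tf(Y(t))d\mu_t\,dt$.
\item Let $D\ni i$ be finite. Suppose that, while $Y(t-)\in D$, the $m_j$ are bounded, $m_j=0$ for $j\notin D$, and $\mathcal M_t\psi\ge0$. Then $\int Q_T\psi(Y(T))d\mu_T\ge\psi(i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a history ending at time $s$ in state $j$. Along its extension without jumps,
\[
e^{\int_s^Td}\psi(j)+\int_s^Te^{\int_s^td}\sum_{j'\ne j}m_{j'}(t)\psi(j')\,dt=\psi(j)+\int_s^Te^{\int_s^td}\,\mathcal M_t\psi\,dt .
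\]
Iterate this $n$ times. On the left we obtain the integral of $Q_T\psi(Y(T))$ over the paths with fewer than $n$ jumps, plus a nonnegative remainder from the $n$th jump. For (a), drop the remainder and let $n\to\infty$. In (b) the remainder is at most $M(MT)^n/n!$, with $M$ independent of $n$, so it tends to zero.
\end{proof}

Let $\tilde c(t)\le\hat c(Y(t-))$ be predictable and bounded below, with integral $\tilde C$. Let $\tau$ be the hitting time of $\cK$. Part (a) with $\psi=W$ gives, for every profile,
\begin{align}
E_i^v[e^{\tilde C(T)}W(Y(T))]&\le e^{-\delta T}W(i)+b\int_0^Te^{-\delta(T-t)}E_i^v[e^{\tilde C(t)}I_{\cK}(Y(t))]\,dt,\label{L1}\\
E_i^v[e^{\hat C(T)}W(Y(T))]&\le e^{bT}W(i),\label{L2}\\
E_i^v[e^{\hat C(\tau\wedge T)}W(Y(\tau\wedge T))]&\le W(i).\label{L3}
\end{align}
For \eqref{L3}, set $m_j=d=0$ after $\tau$.

\begin{lemma}\label{access}
\begin{enumerate}[(a)]
\item For $i,j\in S$ and $t>0$, we have $\inf_vP_i^v(Y(t)=j)>0$, where the infimum is over all profiles.
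\item There is $\kappa>0$ such that $P^v_{i_0}(\tau_1\in I,\,Y(1)=i_0)\ge\kappa|I|$ for all profiles and all intervals $I\subset[0,\frac12]$.
\item There are $M$ and, for each $i$, a time $T(i)$ such that $J_k^T(i,v)\le M\,E_i^v[e^{C_k(T)}I_{\cK}(Y(T))]$ for all $k$, all $v$ and $T\ge T(i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $j$, and let $A$ be the set of $i$ for which the claim holds for every $t$. Then $j\in A$. Suppose that $i\notin A$ and $\sum_{j'\in A}\pi_{ij'}>0$ on $V(i)$. By compactness, there is a finite $A'\subset A$ such that $\sum_{j'\in A'}\pi_{ij'}$ is bounded away from zero on $V(i)$. With probability bounded below, the process then jumps into $A'$ before $t/2$, is at $j$ a time $t/2$ later, and stays there until $t$. This gives $i\in A$, a contradiction. Hence every $i\notin A$ has an action profile with no rate into $A$. Irreducibility forces $A=S$.

(b) By irreducibility and compactness, the rate from $i_0$ into some finite set $A'\not\ni i_0$ is bounded away from zero. Require a first jump into $A'$ during $I$, presence at $i_0$ a time $\frac12$ later, and no further jump before time $1$.

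(c) Write $J(t)=J_k^t(i,v)$ and $f(t)=E_i^v[e^{C_k(t)}I_{\cK}(Y(t))]$. Then $J$ is finite, nondecreasing and at least $1$. Choose $s>0$ with $be^{-\delta s}\le\delta/4$. For $t\le T-s$ we have $f(t)\le J(T)$. For $T-s\le t\le T$, the paths with no jump after $t$ show that $f(t)\le M'f(T)$, where $M'=\exp(s\max_{\cK}\bar\pi_j)$. If $T\ge s$ and $e^{-\delta T}W(i)\le\frac14$, then \eqref{L1} gives $J(T)\le\frac12J(T)+bsM'f(T)$.
\end{proof}

Let $e_k$ be the $k$th unit vector. Suppose that $\mathcal H_{e_k}\psi\le g\psi$ with $\psi>0$, and let $v$ be a minimizing selector. Lemmas \ref{dynkin}(a) and \ref{access}(c) give $1\le J_k^T(i,v)=O(e^{gT})$, so $g\ge0$. Hence $\cF\subset\R^N_+$.

The next lemma is a Collatz--Wielandt formula that allows infinite coefficients.

\begin{lemma}\label{CW}
Let $F$ be $\mathcal H_\lambda$ or $\mathcal G_{k,p,\lambda}$. Then $e(F)$ is the supremum of the numbers $g$ for which some nonzero finitely supported $\phi\ge0$ satisfies $F\phi\ge g\phi$ on its support.
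\end{lemma}
\begin{proof}
Suppose that such a $\phi$ exists and that $F\psi\le g'\psi$ with $\psi>0$. Rescale so that $\phi\le\psi$, with equality at some $i$. Then $g\phi(i)\le F\phi(i)\le F\psi(i)\le g'\psi(i)$, so $g\le g'$.

It remains to show that if no $\phi$ exists for $g$, then $F\psi\le g\psi$ for some $\psi>0$. Both operators have the form
\[
F\psi(i)=\sup_\alpha\min_\beta\Big[\sum_{j\ne i}m_{ij}(\alpha,\beta)\psi(j)+d_i(\alpha,\beta)\psi(i)\Big].
\]
Here $\beta$ ranges over a compact set, $m_{ij}\in[0,\infty]$ is lower semicontinuous, and $d_i$ is bounded and continuous. Moreover, each $(\alpha,\beta)$ determines an element of $V(i)$ whose rate $\pi_{ij}$ vanishes whenever $m_{ij}$ does.

Choose $s_i$ with $g+s_i>0$ and $d_i+s_i>0$, and finite sets $D_n\uparrow S$ containing $i_0$. Put $F_n\chi=0$ outside $D_n$, and for $i\in D_n$ put
\[
F_n\chi(i)=\frac1{g+s_i}\sup_\alpha\min_\beta\Big[\sum_{j\in D_n\setminus\{i\}}(m_{ij}\wedge n)\chi(j)+(d_i+s_i)\chi(i)\Big].
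\]
This map is monotone, positively homogeneous and continuous on $\R_+^{D_n}$. By hypothesis, no nonzero $\phi\ge0$ satisfies $\phi\le F_n\phi$. The sequence $\chi_0=0$, $\chi_{r+1}=F_n\chi_r+I_{\{i_0\}}$ increases. It is bounded, since otherwise a limit point of $\chi_r/\|\chi_r\|$ would be such a $\phi$. Normalizing its limit, we obtain $\psi_n\ge F_n\psi_n$ with $\psi_n(i_0)=1$.

The functions $\psi'_r=\inf_{n\ge r}\psi_n$ satisfy $\psi_r'\ge F_r\psi_r'$. They increase to some $\psi:S\to[0,\infty]$ with $\psi(i_0)=1$. Minima over a compact set commute with increasing limits of lower semicontinuous functions. So for each $i$ and $\alpha$ there is $\beta$ with
\[
\sum_{j\ne i}m_{ij}\psi(j)+(d_i+s_i)\psi(i)\le(g+s_i)\psi(i).
\]
It follows that each of the sets $\{\psi=0\}$ and $\{\psi<\infty\}$ is closed under some stationary profile. By irreducibility, the first is empty and the second is $S$. Thus $F\psi\le g\psi$.
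\end{proof}

\begin{lemma}\label{lin}
Fix $k,p,\lambda$. Let $\phi\ge0$ have finite support $D$, and let $i\in D$ and $v\in V(i)$. Consider real numbers $\zeta_{ij},\xi_{ij}$, $j\in D\setminus\{i\}$, such that
\begin{equation}\label{bal}
p\zeta_{ij}-(p-1)\xi_{ij}=\ln\phi(j)-\ln\phi(i).
\end{equation}
With sums over $j\in D\setminus\{i\}$, put
\[
z(i)=\min_{w\in V_k(i)}\Big[a_k(i,w,v_{-k})+\sum_j\pi_{ij}(w,v_{-k})e^{\zeta_{ij}}\Big],\qquad
x_l(i)=a_l(i,v)+\sum_j\pi_{ij}(v)e^{\xi_{ij}}.
\]
Then the supremum of $pz(i)-(p-1)\lambda\cdot x(i)$ over all such numbers is $\min_w\mathcal L^{v,w}\phi(i)/\phi(i)$.
\end{lemma}
\begin{proof}
This is immediate for $p=1$. For $p>1$, put $r_j=\phi(j)/\phi(i)$. The solutions of \eqref{bal} are $e^{\zeta_{ij}}=r_js_j$ and $e^{\xi_{ij}}=r_js_j^{p/(p-1)}$, with $s_j>0$. Before the minimum over $w$ is taken, the expression is continuous, affine in $w$ and concave in $(s_j)$. Since $V_k(i)$ is compact and convex, the minimax theorem \cite{S} allows us to exchange $\sup_s$ and $\min_w$. Now use \eqref{young}.
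\end{proof}

\subsection{Necessary conditions}

\begin{proposition}\label{nec}
Fix $i$, $k$, $p$ and $\lambda$.
\begin{enumerate}[(a)]
\item If $g<\Lambda(\lambda)$, there is $M$ such that $e^{gT}\le M\prod_lJ_l^T(i,v)^{\lambda_l}$ for all profiles $v$ and $T\ge1$.
\item If $g>\Gamma_k(p,\lambda)$, there is $M$ such that every profile $v$ admits a deviation $w\in\cA_k$ with
\[
J_k^T(i,w,v_{-k})^p\le Me^{gT}\prod_lJ_l^T(i,v)^{(p-1)\lambda_l}\qquad(T\ge T(i)).
\]
\end{enumerate}
In particular, the cost vector $\rho(i,v)$ of every profile belongs to $\cF$.
\end{proposition}
\begin{proof}
(a) By H\"older's inequality, the product is at least $E_i^v[e^{\lambda\cdot C(T)}]$. Take $\phi$ from Lemma \ref{CW}, with support $D$, and fix $j\in D$. Lemma \ref{dynkin}(b) gives $E_j^{v'}[e^{\lambda\cdot C(t)}\phi(Y(t))]\ge e^{gt}\phi(j)$ for every profile $v'$. By Lemma \ref{access}(a), the event $\{Y(1)=j\}$ has probability bounded below. The claim follows.

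(b) Take $\psi>0$ with $\mathcal G_{k,p,\lambda}\psi\le g\psi$. A lower semicontinuous function on a product of compact metric spaces has a Borel minimizing selector \cite[Proposition 7.33]{BS}. So there are Borel maps $\beta(j,\cdot):V(j)\to V_k(j)$ with $\mathcal L^{v,\beta(j,v)}\psi(j)\le g\psi(j)$. Put $w(t)=\beta(Y(t-),v(t))$.

Let $Q_T$ be the weight formed from the coefficients of $\mathcal L^{v(t),w(t)}$. These coefficients are finite because $\psi>0$. Lemma \ref{dynkin}(a) gives
\[
\int Q_TI_{\cK}(Y(T))\,d\mu_T\le e^{gT}\psi(i)/\min_{\cK}\psi .
\]
Let $f$ be $e^{C_k(T)}$ times the path density, both under $(w,v_{-k})$. Let $f_\lambda$ be $e^{\lambda\cdot C(T)}$ times the path density, both under $v$. If $p=1$, then $f=Q_T$. If $p>1$, a rate that vanishes under $v$ also vanishes under $(w,v_{-k})$, since the coefficients are finite. Hence $f=Q_T^{1/p}f_\lambda^{1-1/p}$ on every path. H\"older's inequality gives
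\[
\Big(\int fI_{\cK}(Y(T))d\mu_T\Big)^p\le\int Q_TI_{\cK}(Y(T))d\mu_T\cdot\big(E_i^v[e^{\lambda\cdot C(T)}]\big)^{p-1}.
\]
Apply Lemma \ref{access}(c) on the left and H\"older's inequality once more on the right.
\end{proof}

\subsection{The construction of equilibria}

\begin{proposition}\label{feas}
Let $\rho\in\cF$ and $0<\eps<1$. There are a profile $v^\circ$ and a constant $M$ such that
\[
E_i^{v^\circ}[e^{C_l(T)}W(Y(T))]\le MW(i)e^{(\rho_l+\eps)T}\qquad\text{for all }i,\ l,\ T\ge0 .
\]
\end{proposition}
\begin{proof}
Put $G_l(t)=C_l(t)-(\rho_l+\eps/2)t$. For $\lambda\in\Sigma$ and $y\in\R^N$ define
\[
\Phi_{\lambda,\eta}(y)=\Big(\sum_l\lambda_le^{\eta y_l}\Big)^{1/\eta}\quad(0<\eta\le1),\qquad\Phi_{\lambda,0}(y)=e^{\lambda\cdot y}.
\]
This function is continuous in $(\lambda,\eta)$ and nondecreasing in $y$. Adding $s$ to every coordinate of $y$ multiplies it by $e^s$. Since $\rho\ge0$, the derivative of $\ln\Phi_{\lambda,\eta}(G(t))$ is at most $\hat c(Y(t))$. It is also bounded below, so \eqref{L1} applies to it.

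For each $\lambda$, choose $\psi_\lambda>0$ with $\mathcal H_\lambda\psi_\lambda\le(\lambda\cdot\rho+\eps/2)\psi_\lambda$, and let $v^\lambda$ be a minimizing selector. Then $E_j^{v^\lambda}[e^{\lambda\cdot G(t)}\psi_\lambda(Y(t))]\le\psi_\lambda(j)$. Taking $t=1$ and using Lemma \ref{access}(a), we get $\max_{\cK}\psi_\lambda\le M_1\min_{\cK}\psi_\lambda$ with $M_1$ independent of $\lambda$. Therefore
\[
E_j^{v^\lambda}[e^{\lambda\cdot G(t)}I_{\cK}(Y(t))]\le M_1\qquad(j\in\cK,\ t\ge0).
\]
Choose $L$ with $1+b(M_1L+1)\le e^{\eps L/2}$. By \eqref{L2} and dominated convergence,
\begin{equation}\label{near}
\int_0^LE_j^{v^\lambda}[\Phi_{\lambda',\eta}(G(t))I_{\cK}(Y(t))]\,dt\le M_1L+1\qquad(j\in\cK)
\end{equation}
for all $(\lambda',\eta)$ near $(\lambda,0)$. By compactness, there are $\eta>0$ and finitely many $\lambda$ such that every $\lambda'\in\Sigma$ satisfies \eqref{near} with one of them. For such a pair, \eqref{L1} gives
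\[
E_j^{v^\lambda}[\Phi_{\lambda',\eta}(G(s))W(Y(s))]\le e^{\eps L/2}W(j)\qquad(j\in\cK,\ s\le L).
\]
For a general initial state, use $G_l(L)\le\hat C(\tau\wedge L)+G_l(L)-G_l(\tau\wedge L)$. The strong Markov property and \eqref{L3} then give
\begin{equation}\label{block}
E_i^{v^\lambda}[\Phi_{\lambda',\eta}(G(L))W(Y(L))]\le e^{\eps L/2}W(i)\qquad(i\in S).
\end{equation}

We define $v^\circ$ block by block. At time $nL$, compute $G(nL)$ from the observed path and the prescribed actions, and let $\lambda'_l$ be proportional to $e^{\eta G_l(nL)}$. Until time $(n+1)L$, play the first $v^\lambda$ in the finite list that satisfies \eqref{near} for $\lambda'$. The variables $\Psi_n=(\sum_le^{\eta G_l(nL)})^{1/\eta}$ satisfy
\[
\Psi_{n+1}=\Psi_n\,\Phi_{\lambda',\eta}\big(G((n+1)L)-G(nL)\big).
\]
So \eqref{block} yields $E_i^{v^\circ}[\Psi_nW(Y(nL))]\le N^{1/\eta}e^{\eps nL/2}W(i)$. As $e^{G_l(nL)}\le\Psi_n$, this proves the claim at multiples of $L$. For other times use \eqref{L2}.
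\end{proof}

The next proposition constructs the tests. It is the central step.

\begin{proposition}\label{test}
Let $\rho\in\cE$, let $0<\eps<1$, and fix a player $k$. There are an integer $L\ge1$, a profile $v$, a constant $M$ and decreasing events $A_n\subset\{Y(nL)=i_0\}$, with $A_n$ determined by the path on $[0,nL]$, such that for all $n\ge0$, all $l$ and all $w\in\cA_k$,
\[
E_{i_0}^{v}[e^{C_l(nL)};A_n]\le Me^{(\rho_l+\eps)nL},\qquad
E_{i_0}^{w,v_{-k}}[e^{C_k(nL)};A_n]\ge M^{-1}e^{(\rho_k-\eps)nL}.
\]
\end{proposition}
\begin{proof}
A \emph{trial} consists of an integer $L\ge1$, a profile $v$, an event $A\subset\{Y(L)=i_0\}$, and a bounded random vector $\Delta=(\Delta_0,\dots,\Delta_N)$ on $A$, called the \emph{score}. Both $A$ and $\Delta$ are determined by the path on $[0,L]$. We require that, for $1\le l\le N$ and all $w\in\cA_k$,
\begin{equation}\label{trial}
E^v_{i_0}\big[e^{C_l(L)-(\rho_l+\eps)L-\Delta_l};A\big]\le1,\qquad
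E^{w,v_{-k}}_{i_0}\big[e^{C_k(L)-(\rho_k-\eps)L+\Delta_0};A\big]\ge1 .
\end{equation}
Trials can be run in succession. When the event of one trial occurs, we start another, chosen according to the past from a finite list of trials of equal length. By conditioning, \eqref{trial} then holds for the total length, the intersection of the events and the sum of the scores. It therefore suffices to keep the accumulated score bounded above.

\smallskip\noindent
\emph{Claim. For every nonzero $q\in\R_+^{N+1}$ there is a trial with $\sup_Aq\cdot\Delta<0$.}
\smallskip

Put $\bar q=q_1+\dots+q_N$.

\emph{Case 1: $q_0<\bar q$.} Take $L=1$, any stationary $v$, and $A=\{\tau_1\le s,\ Y(1)=i_0\}$ with $s\le\frac12$. By Lemma \ref{access}(b), $A$ has probability at least $\kappa s$ under every profile. The sum $\sum_{j\ne i_0}\pi_{i_0j}W(j)$ is bounded on $V(i_0)$. So conditioning on the first jump and using \eqref{L2} gives $E^v_{i_0}[e^{C_l(1)};A]\le M_1s$, with $M_1$ independent of $s$. Thus \eqref{trial} holds with $\Delta_l=\ln(M_1s)$ and $\Delta_0=\rho_k-\ln(\kappa s)$. Now $q\cdot\Delta=(\bar q-q_0)\ln s+\text{const}$, which is negative for small $s$.

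\emph{Case 2: $q_0>\bar q$.} After scaling, $q=(p,(p-1)\lambda)$ with $p\ge1$ and $\lambda\in\Sigma$. Put
\[
g=p\rho_k-(p-1)\lambda\cdot\rho-\eps/2 .
\]
Then $g<\Gamma_k(p,\lambda)$ by \eqref{inc}. Lemmas \ref{CW} and \ref{lin} provide a function $\phi$ with finite support $D$, a stationary profile $v$, and numbers $\zeta_{ij},\xi_{ij}$ satisfying \eqref{bal}, such that $pz(i)-(p-1)\lambda\cdot x(i)\ge g$ on $D$.

Fix $j_*\in D$ and an integer $n$. Let $B_0$ be the set of paths on $[0,n]$ that start at $j_*$ and stay in $D$. On $B_0$ define
\[
Z=\sum_{\text{jumps }i\to j}\zeta_{ij}-\int_0^nz(Y(t))dt,\qquad
X_l=\sum_{\text{jumps }i\to j}\xi_{ij}-\int_0^nx_l(Y(t))dt .
\]
By \eqref{bal} the jump terms telescope, so
\begin{equation}\label{tele}
pZ-(p-1)\lambda\cdot X\le\ln(\max_D\phi/\min_D\phi)-gn .
\end{equation}
Apply Lemma \ref{dynkin} with $\psi=I_D$, multiplying the rates within $D$ by $e^{\xi_{ij}}$ or $e^{\zeta_{ij}}$ and setting the other off-diagonal rates to zero. The definitions of $x_l$ and $z$ give
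\[
E_{j_*}^v[e^{C_l(n)+X_l};B_0]\le1,\qquad E_{j_*}^{w,v_{-k}}[e^{C_k(n)+Z};B_0]\ge1\quad(w\in\cA_k).
\]
We remove two sets of paths from the second expectation. By \eqref{L2}, the paths with $Z<-(b+1)n$ contribute at most $e^{-n}W(j_*)$, which is at most $\frac14$ for large $n$. The paths with more than $n'$ jumps contribute at most $e^{M'n}\sum_{r>n'}(M'n)^r/r!$, for some $M'$ independent of $w$ and $n'$. Given $n$, choose $n'$ so that this is at most $\frac14$. Let $B$ be the remaining part of $B_0$. Then $Z$ and $X$ are bounded on $B$, and the second expectation over $B$ is at least $\frac12$.

Take $L=n+2$. Let $A$ be the event that the segment of the path on $[1,n+1]$ belongs to $B$ and $Y(L)=i_0$. Compute $Z$ and $X$ on that segment. The first and last units of time change the two estimates by factors independent of $n$ and $w$, by \eqref{L2} and Lemma \ref{access}(a). So there is $M_2\ge0$, independent of $n$, such that \eqref{trial} holds with
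\[
\Delta_0=Z+(\rho_k-\eps)n+M_2,\qquad\Delta_l=-X_l-(\rho_l+\eps)n+M_2 .
\]
By \eqref{tele}, there is $M_3$ independent of $n$ such that, on $A$,
\begin{equation}\label{score}
p\Delta_0+(p-1)\sum_{l\ge1}\lambda_l\Delta_l\le M_3+\frac{\eps n}2-(2p-1)\eps n\le M_3-\frac{p\eps n}2,\qquad\Delta_0\ge-(b+2)n .
\end{equation}
The first bound is negative for large $n$.

\emph{Case 3: $q_0=\bar q$.} After scaling, $q=(1,\lambda)$. Use the trial of Case 2 with $p>2(b+2)/\eps$. The two bounds in \eqref{score} give
\[
(p-1)\,q\cdot\Delta\le M_3-p\eps n/2+(b+2)n,
\]
which is negative for large $n$. This proves the claim.

\smallskip
Scores are bounded, so a trial that works for $q$ also works near $q$. By compactness, finitely many trials serve all directions. Repeating each one a suitable number of times, we may assume that they have the same length $L$. Hence there are $\gamma,M_4>0$ such that $|\Delta|\le M_4$ for all these trials, and every $q\in\R_+^{N+1}$ admits one of them with $q\cdot\Delta\le-\gamma|q|$ on its event.

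We now follow Blackwell \cite{B}. Let $A_n$ be the event that the events of the first $n$ trials have all occurred, and let $y_n$ be the sum of their scores, with $y_0=0$. On $A_n$, run the first trial in the list that is suitable for $q=y_n^+$, the coordinatewise positive part. Off $A_n$, play a fixed stationary profile. On $A_{n+1}$ we have
\[
|y_{n+1}^+|^2\le|y_n^++\Delta|^2\le|y_n^+|^2-2\gamma|y_n^+|+M_4^2 .
\]
Also $|y_{n+1}^+|\le|y_n^+|+M_4$. By induction, $|y_n^+|\le M_4+M_4^2/(2\gamma)$ on $A_n$ for all $n$. Inserting this bound in \eqref{trial} for the first $n$ trials proves the proposition.
\end{proof}

\subsection{The characterization of Nash equilibrium costs}

\begin{thm}\label{main}
Suppose that Assumption \ref{A} holds, and let $i\in S$ and $\rho\in\R^N$. The following are equivalent.
\begin{enumerate}[(a)]
\item $\rho\in\cE$.
\item There is a uniform perfect equilibrium with cost $\rho$.
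\item $\rho=\rho(i,v)$ for some Nash equilibrium $v$.
\item There are profiles $v^n$ and numbers $\eps_n\to0$ such that $\rho(i,v^n)\to\rho$ and
\[
\rho_k(i,w,v^n_{-k})\ge\rho_k(i,v^n)-\eps_n\qquad\text{for all $k$ and }w\in\cA_k .
\]
\item For some $T_n\to\infty$, statement (d) holds with each $\rho_k(i,\cdot)$ replaced by $T_n^{-1}\ln J_k^{T_n}(i,\cdot)$.
\end{enumerate}
\end{thm}
\begin{proof}
The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) and (b)$\Rightarrow$(e) follow from the definitions. The constants in Proposition \ref{nec} do not depend on the profile. Taking logarithms there, dividing by $T$ and passing to the limit shows that (d) and (e) each imply (a).

Assume (a), and fix $0<\eps<1$. We first construct a profile on an interval $[0,H]$, called a \emph{round}, such that for all $j,l,k$ and $w\in\cA_k$,
\begin{equation}\label{round}
\begin{aligned}
E_j^v[e^{C_l(H)}W(Y(H))]&\le e^{(\rho_l+2\eps)H}W(j),\\
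E_{i_0}^{w,v_{-k}}[e^{C_k(H)};Y(H)=i_0]&\ge e^{(\rho_k-2\eps)H}.
\end{aligned}
\end{equation}
Take $v^\circ$ from Proposition \ref{feas}, and a test for each player from Proposition \ref{test}. Passing to a common multiple, we may assume that the tests have the same $L$. Let $H=1+nL$. On $[0,1]$ play a fixed stationary profile, and consider the disjoint events
\[
B_k=\Big\{\frac{k-1}{2N}<\tau_1\le\frac k{2N},\ Y(1)=i_0\Big\},\qquad k=1,\dots,N.
\]
If none of them occurs, start $v^\circ$ at time $1$. If $B_k$ occurs, start the test of player $k$ at time $1$. If $m$ is the first index for which the event $A_m$ of this test fails, start $v^\circ$ at time $1+mL$.

For the upper bound, split the expectation according to the value of $m$. Use Proposition \ref{test} for the first $m-1$ blocks, \eqref{L2} for block $m$, and Proposition \ref{feas} afterwards. The cases in which no test starts, or the test never fails, are covered directly by these propositions. Adding the terms, and using \eqref{L2} on $[0,1]$, gives the bound $M(n+1)e^{(\rho_l+\eps)nL}W(j)$ with $M$ independent of $n$ and $j$.

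For the lower bound, keep only the paths on which $B_k$ occurs and the test reaches $A_n$. By Lemma \ref{access}(b) and Proposition \ref{test}, they contribute at least $M^{-1}e^{(\rho_k-\eps)nL}$ for every $w$, after enlarging $M$. So \eqref{round} holds for large $n$.

Now let $H_r$ be the length of the round for $\eps=1/r$, where $r\ge2$. For $r=2,3,\dots$ in turn, play this round at least $rH_{r+1}$ times. Each round ignores the path before its start. Call the resulting profile $v$. The times $s_n$ at which rounds end satisfy $s_{n+1}/s_n\to1$.

Let $h$ be any history, and consider the first $s_m$ strictly after its end. Up to time $s_m$, use \eqref{L2} for an upper bound. For a lower bound, use the fact that $Y(s_m)=i_0$ with probability bounded below, by Lemma \ref{access}(a). After $s_m$, iterate \eqref{round}. Since $J_k^T$ is nondecreasing in $T$ and $s_{n+1}/s_n\to1$, we obtain
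\[
\limsup_{T\to\infty}\frac1T\ln J_k^T(i_h,v^h)\le\rho_k\le\liminf_{T\to\infty}\frac1T\ln\inf_wJ_k^T(i_h,w,v^h_{-k}).
\]
The infimum is at most $J_k^T(i_h,v^h)$, so both limits exist and equal $\rho_k$. This is (b).
\end{proof}

\section{Efficiency and a Folk Theorem}

A vector $\rho$ is \emph{Pareto optimal} if no profile $v$ and state $i$ satisfy $\rho(i,v)\le\rho$ and $\rho(i,v)\ne\rho$.

\begin{thm}\label{eff}
Suppose that Assumption \ref{A} holds.
\begin{enumerate}[(a)]
\item The set of Nash equilibrium costs is compact, convex and closed under coordinatewise maxima.
\item For every equilibrium cost $\rho$ there are an equilibrium cost $\rho^*\le\rho$ and $\lambda^*\in\Sigma$ such that $\lambda^*\cdot\rho^*\le\lambda^*\cdot\rho(i,v)$ for all states $i$ and profiles $v$.
\item If $N=2$, then $\rho^*$ can be chosen Pareto optimal.
\end{enumerate}
\end{thm}
\begin{proof}
(a) The set $\cE$ is an intersection of closed half-spaces. It lies in $[0,b]^N$ by Theorem \ref{main} and \eqref{L2}. Increasing a coordinate other than the $k$th preserves membership in $\cF$ and the inequalities \eqref{inc} of player $k$. The maximum of two points of $\cE$ agrees in its $k$th coordinate with one of them, so it satisfies those inequalities.

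(b) Let $t\ge0$ be maximal with $\rho'=\rho-t(1,\dots,1)\in\cF$. The left side of \eqref{inc} decreases by $t$, so $\rho'\in\cE$. The set $\cF$ is convex, closed and upward closed, and $\rho'$ lies on its boundary. So some $\lambda^*\in\Sigma$ satisfies $\lambda^*\cdot\rho'=\min_{y\in\cF}\lambda^*\cdot y$. All cost vectors lie in $\cF$, so we may take $\rho^*=\rho'$.

(c) Let $\rho^*\le\rho'$ be a minimal element of $\cF$. It is Pareto optimal and also minimizes $\lambda^*\cdot y$ over $\cF$. We must show that $\rho^*\in\cE$, and we may assume that $\rho^*_2<\rho'_2$. Then $\lambda^*=e_1$, and $\rho_1^*=\rho_1'=\min_{y\in\cF}y_1$. Lowering the second coordinate preserves the inequalities of player 2. By Proposition \ref{feas}, there are profiles whose costs are at most $\rho^*_l+\eps$. Any deviation from such a profile costs player 1 at least $\rho_1^*$. Proposition \ref{nec}(b), with $\eps\to0$, now gives the inequalities of player 1.
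\end{proof}

Under Assumptions 2.1--2.3 of \cite{GGPP}, a two-player game has a stationary Nash equilibrium \cite[Theorem 3.2]{GGPP}. Hence every such game also has a Pareto optimal uniform perfect equilibrium.

Now let $S$ be finite. Replace each $c_k$ by $\theta c_k$ with $\theta>0$, and denote the resulting set by $\cE_\theta$. For a stationary profile $v$, let $\bar c(v)\in\R^N$ be its risk-neutral average cost for the rates $c_k$. Let $\mathcal C$ be the convex hull of these vectors.

We say that actions are \emph{enforceable} if, for all $k$, $i$ and $v\in V(i)$, there are real numbers $y_{ij}$ such that $v_k$ minimizes
\[
w\mapsto c_k(i,w,v_{-k})+\sum_{j\ne i}\pi_{ij}(w,v_{-k})y_{ij}.
\]
For finite action sets, this holds if the rate vectors of the pure actions of player $k$ are affinely independent for every $v_{-k}$. That is the individual full rank condition of \cite{FLM}.

We call $\rho$ \emph{strictly individually rational} if, for each $k$, there are a stationary profile $v$ and $f:S\to\R$ with
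\begin{equation}\label{IR}
\min_{w\in V_k(i)}\Big[c_k(i,w,v_{-k}(i))+\sum_j\pi_{ij}(w,v_{-k}(i))f(j)\Big]>\rho_k\qquad(i\in S).
\end{equation}
This is the dynamic programming form of the statement that the other players can hold the average cost of player $k$ above $\rho_k$.

\begin{thm}\label{folk}
Suppose that Assumption \ref{A} holds, $S$ is finite and actions are enforceable. If $\rho$ is a strictly individually rational interior point of $\mathcal C$, then $\theta\rho\in\cE_\theta$ for all sufficiently small $\theta>0$.
\end{thm}
\begin{proof}
Choose $r>0$ and finitely many stationary profiles such that the convex hull of their average costs contains $\rho+[-r,r]^N$. We also take $r$ small enough that \eqref{IR} holds with $\rho_k+r$. For each of these profiles, let $h:S\to\R^N$ solve the Poisson equation $c(i,v(i))+\sum_j\pi_{ij}(v(i))h(j)=\bar c(v)$. All error terms below are uniform in $p$ and $\lambda$.

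Given $\lambda$, take a profile in the list with $\lambda\cdot\bar c\le\lambda\cdot\rho-r$. The function $\psi=e^{\theta\lambda\cdot h}$ shows that $\Lambda(\lambda)\le\theta\lambda\cdot\bar c+O(\theta^2)$. So $\theta\rho\in\cF$ for small $\theta$.

Put $q=pe_k-(p-1)\lambda$, so that $1\le|q|_1\le2p-1$. By Lemmas \ref{CW} and \ref{lin}, with $D=S$, it suffices to find $v,\phi,\zeta,\xi$ satisfying \eqref{bal} such that $pz-(p-1)\lambda\cdot x\ge\theta q\cdot\rho$ on $S$.

First take $v$ and $f$ from \eqref{IR}, and set $\phi=e^{\theta f}$ and $\zeta_{ij}=\xi_{ij}=\theta(f(j)-f(i))$. Then $z\ge\theta(\rho_k+r)-O(\theta^2)$ and $x_l=O(\theta)$. So there is $p_0>1$ such that this choice works for all $p\le p_0$ and all small $\theta$.

For $p\ge p_0$, take a profile $v$ in the list with $q\cdot\bar c\ge q\cdot\rho+r|q|_1$, and take the numbers $y_{ij}$ that enforce $v_k(i)$. Set
\[
\phi=e^{\theta q\cdot h},\qquad e^{\zeta_{ij}}=1+\theta y_{ij},\qquad\xi_{ij}=\zeta_{ij}+\sigma_{ij},\qquad
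\sigma_{ij}=\frac{\zeta_{ij}-\theta q\cdot(h(j)-h(i))}{p-1}.
\]
Then \eqref{bal} holds, $\sigma_{ij}=O(\theta)$ and $(p-1)\sigma_{ij}=O(\theta|q|_1)$. The minimum defining $z(i)$ is attained at $v_k(i)$. Therefore
\begin{align*}
pz(i)-(p-1)\lambda\cdot x(i)&=\theta q\cdot c(i,v(i))+\sum_{j\ne i}\pi_{ij}(v(i))\big[e^{\zeta_{ij}}-1-(p-1)e^{\zeta_{ij}}(e^{\sigma_{ij}}-1)\big]\\
&=\theta q\cdot c(i,v(i))+\sum_{j\ne i}\pi_{ij}(v(i))\big[\zeta_{ij}-(p-1)\sigma_{ij}\big]+O(\theta^2|q|_1)\\
&=\theta q\cdot\bar c+O(\theta^2|q|_1).
\end{align*}
This is at least $\theta q\cdot\rho$ for small $\theta$.
\end{proof}

\section{Example}

We compute $\cE$ for a prisoner's dilemma with Poisson signals. Each of two players either works or shirks, and $u_k\in[0,1]$ is the weight that player $k$ puts on shirking. The state space is $\{0,1\}^2$. The $k$th coordinate flips at rate $r(u_k)=(1-u_k)r_0+u_kr_1$, where $r_0,r_1>0$. With $B>1$ and risk parameter $\theta>0$, the cost rates are
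\[
c_1=\theta(1-u_1+Bu_2),\qquad c_2=\theta(1-u_2+Bu_1).
\]
Assumption \ref{A} holds. For $x,y>0$ put $R_p(x,y)=x^py^{1-p}-px+(p-1)y$. For $p\ge1$ this function is nonnegative and jointly convex, and it vanishes when $x=y$. Up to normalization, it is the R\'enyi divergence rate between two Poisson processes.

\begin{proposition}
The set $\cF/\theta$ consists of the vectors that are coordinatewise at least some convex combination of $(1,1)$, $(0,B+1)$ and $(B+1,0)$. With $\infty\cdot0=0$,
\[
\cE/\theta=\big\{x\in\cF/\theta:\ \max(x_1,x_2)+\sigma|x_1-x_2|\le B\big\},\qquad
\sigma=\frac1{B+1}\sup_{p\ge1}\Big[p-1-\frac{R_p(r_1,r_0)}\theta\Big].
\]
\end{proposition}
\begin{proof}
The operators map constants to constants, so by Lemma \ref{CW} their eigenvalues are their values at $\psi=1$. Thus $\Lambda(\lambda)=\min_u\lambda\cdot c(u)$, which gives $\cF$.

Put $t=(p-1)\lambda_2\in[0,p-1]$. In the expression for $\Gamma_1$, the coefficient of $u_2$ is positive, so $u_2=1$ is optimal. Hence
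\[
\frac{\Gamma_1(p,\lambda)}\theta=(1+t)B+\max_{u_1}\min_w\Big[p(1-w)-(p-1-t)(1-u_1)-tBu_1+\frac{R_p(r(w),r(u_1))}\theta\Big].
\]
The bracket is jointly convex, so its minimum over $w$ is convex in $u_1$. It suffices to consider $u_1\in\{0,1\}$, and we find
\[
\frac{\Gamma_1(p,\lambda)}\theta=B+(B+1)(t-t_p)^+,\qquad
t_p=\frac1{B+1}\max_{0\le w\le1}\Big[pw-1-\frac{R_p(r(w),r_0)}\theta\Big].
\]
Note that $t_1=0$ and $t_p\le p-1$. For $\rho=\theta x$, the inequalities of player 1 read
\[
t(x_1-x_2)\le B-x_1+(B+1)(t-t_p)^+\qquad(0\le t\le p-1).
\]
The case $p=1$, for both players, gives $x_1,x_2\le B$. Since also $x\ge0$, the remaining inequalities of player 1 hold automatically if $x_1\le x_2$. If $x_1>x_2$, the worst case is $t=t_p^+$, and they reduce to $(\sup_pt_p)(x_1-x_2)\le B-x_1$. Player 2 is symmetric.

Finally, $r(w)\ge r_0^{1-w}r_1^w$ gives $R_p(r(w),r_0)\ge R_{pw}(r_1,r_0)$ when $pw\ge1$, with equality at $w=1$. When $pw<1$, the bracket defining $t_p$ is negative. Hence $\sup_pt_p=\sigma$.
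\end{proof}

The function $p\mapsto R_p(r_1,r_0)$ is convex and vanishes at $p=1$. Its slope there is the relative entropy rate $I=r_1\ln(r_1/r_0)-r_1+r_0$. This gives the following picture.
\begin{enumerate}[(I)]
\item If $\theta\le I$, then $\sigma=0$. The folk theorem holds: $\cE$ consists of all $\rho\in\cF$ with $\rho_1,\rho_2\le\theta B$.
\item If $\theta>I$, then $\sigma>0$ and the folk theorem fails. For $r_0\ne r_1$, each $p\in(1,\infty)$ attains the supremum defining $\sigma$ for some $\theta$, namely $\theta=\partial_pR_p(r_1,r_0)$.
\item If $r_1\le r_0$ and $\theta>r_0-r_1$, then $\sigma=\infty$. The set $\cE$ collapses to the segment from $\theta(1,1)$ to $\theta(B,B)$.
\end{enumerate}
The efficient vector $\theta(1,1)$ is an equilibrium cost in every case. No stationary equilibrium attains it. Indeed, by Jensen's inequality such a profile would have both players working in every state, and then shirking would cost nothing.

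The vector $\theta(1,1)$ is attained even when $r_0=r_1$, so that actions leave no trace in the states. The mechanism is the one behind Proposition \ref{test}. The players work, except on an event of probability about $e^{-\theta(B-1)T}$ on which both shirk until time $T$. That event alone gives each of them the growth rate $\theta$, and neither can lower it by deviating.

\end{document}
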